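\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}[1]{\mathbb{I}\left\{{#1}\right\}}
\newcommand{\lb}{\lambda}
\newcommand{\blb}{\boldsymbol{\lambda}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\pool}{\mathcal{P}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\clip}{clip}

\title{Experts with Action-Dependent Lower Bounds:\\ Graph-Feedback Regret without Knowing Which Feedback Is True}
\author{Claude}
\date{Autonomous unpublished manuscript}

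\begin{document}
\maketitle

\begin{abstract}
Feedback graphs and lower-bounded loss feedback are two ways of interpolating between the full-information and bandit models. We study their combination, in which choosing an expert reveals its loss together with an adversarial, choice-dependent lower bound on every other loss. Suppose that these bounds happen to be exact along the edges of a fixed directed graph with independence number $\alpha$. The learner is told nothing about the graph, not even which of the numbers it has just seen are true losses. We prove that an efficient algorithm nevertheless has regret $\tO(\sqrt{\alpha T})$ with high probability against an oblivious adversary, which is the optimal rate for a known graph. More generally, its regret on every input is $\tO(\min_r\{r+\sqrt{\alpha_r T}\})$, where $\alpha_r$ is the independence number of the graph of pairs with total slack at most $r$. Whenever this rate is at most $T^{2/3}$, it is optimal up to logarithmic factors for every prescribed matrix of slacks, even among learners that know the matrix. The result depends on the direction of the bounds: with upper bounds in place of lower bounds, the regret for $N\leq T$ experts can be $\Omega(\sqrt{NT})$ although $\alpha=1$.
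\end{abstract}

\section{Introduction}\label{sec:intro}
In the best expert problem, a learner repeatedly chooses one of $N\geq 2$ experts. On each of $T\geq 2$ rounds it draws an expert $I_t$ and pays $l_{I_t,t}$, where the loss vector $\bl_t=(l_{1,t},\ldots,l_{N,t})\in[0,1]^N$ is set by an adversary. Its performance is measured by the \textit{regret}
$$R_T=\sum_{t=1}^T l_{I_t,t}-\min_j\sum_{t=1}^T l_{j,t}\;.$$
Unless we say otherwise, the adversary is \textit{oblivious}, that is, it makes all of its choices before the first round.

The attainable regret depends on what the learner sees. If it sees all of $\bl_t$, the Hedge algorithm guarantees $O(\sqrt{T\log N})$ \citep{FS97}. If it sees only its own loss, Exp3 guarantees $O(\sqrt{NT\log N})$, and the factor $\sqrt N$ is unavoidable \citep{ACFS02}. Two models describe side information that removes some of this factor. In the model of \citet{MS11}, choosing $i$ reveals the losses of its out-neighbors in a \textit{feedback graph}, and $N$ is replaced by the independence number of the graph \citep{Alon17}. In the model of \citet{GG20}, the learner receives a vector $\blb_t$ of lower bounds on the losses. Their algorithm, Exp3.LB, pays the bandit price only on the \textit{slacks} $l_{j,t}-\lb_{j,t}$, and it does not need to be told which bounds are tight.

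In the first model the side information depends on the action and is known to be correct. In the second its quality is unknown, and it does not depend on the action. Gofer and Gilboa asked for a combination of the two. They also asked for regret lower bounds under more detailed constraints than a single total. This work addresses both questions.

\subsection{A Combined Model}\label{subsec:model}
For every round $t$, the adversary chooses losses $\bl_t\in[0,1]^N$, public lower bounds $\blb_t\in[0,1]^N$, and a \textit{report} $\mu_t(i,j)$ of every expert $i$ about every expert $j$. They satisfy
\begin{equation}\label{eq:model}
\lb_{j,t}\leq \mu_t(i,j)\leq l_{j,t}\leq \lb_{j,t}+\sigma\;,\qquad \mu_t(i,i)=l_{i,t}\;,
\end{equation}
where $\sigma\in(0,1]$ is known. After choosing $I_t$, the learner observes $\blb_t$ and the row $\mu_t(I_t,\cdot)$. One may always take $\blb_t=\bzero$ and $\sigma=1$, and the reader may wish to keep this case in mind. In it, the only promise is that no report overstates a loss.

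Such feedback arises when evaluating one option produces incomplete evidence against the others. Suppose that the loss of a product is its rate of defects, and that one product is audited in full each day. The audit also uncovers defects in other products that share components with it. These defects are real, but others may have been missed, and the auditor may not know which products share all their components. Similarly, solving a linear program for one design gives a dual solution, which bounds from below the cost of every design that differs from it only in the right-hand side.

We measure the quality of the reports in hindsight, by the \textit{total slack} matrix
$$S(i,j)=\sum_{t=1}^T\bigl(l_{j,t}-\mu_t(i,j)\bigr)\;.$$
For $r\geq 0$, let $G_r$ be the directed graph with an edge $i\to j$ whenever $S(i,j)\leq r$, and let $\alpha_r$ be its independence number. Our bounds are in terms of
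\begin{equation}\label{eq:psi}
\Psi(S)=\min_{r\geq 0}\left\{r+\sqrt{(1+\sigma^2\alpha_r)T}\right\}\;.
\end{equation}

The standard estimators of the two parent models are not available here. Algorithms for feedback graphs divide an observed loss by the probability of observing it. Our learner knows neither this probability nor whether it has observed the loss. Exp3.LB corrects the lower bounds using the slack of the chosen expert. Our learner cannot measure the slack of any report $\mu_t(i,j)$ with $i\neq j$, since that would require choosing both $i$ and $j$ on round $t$.

\subsection{Summary of Results}
Our main result (Theorem~\ref{thm:main}) is an algorithm that is given only $N$, $T$, $\sigma$ and $\delta$, and whose regret on every input is $\tO(\Psi(S))$ with probability at least $1-\delta$. In particular, if the reports are exact along some fixed directed graph with independence number $\alpha$, the regret is $\tO(\sqrt{\alpha T})$. The losses are adversarial, and all the other reports may be designed to mislead. Thus, up to logarithmic factors, the usual guarantee for feedback graphs requires neither the graph nor any indication of which observations are genuine.

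We complement this with a lower bound for \textit{every} matrix $W$ of slack budgets (Theorem~\ref{thm:lower}). A learner that knows $W$ and is promised that $S\leq W$ has worst-case expected regret
$$\Omega\left(\min\left\{\Psi(W),\ \sqrt T+(\sigma T)^{2/3}\right\}\right)\;.$$
Whenever the first term is the smaller one, a single algorithm that does not know $W$ is therefore minimax optimal for $W$ up to logarithmic factors.

Two further lower bounds show that our hypotheses are needed. If the reports are \textit{upper} bounds, the regret is $\Omega(\min\{T,\sqrt{NT}\})$ even when the reports about all but one expert are exact (Theorem~\ref{thm:upper reports}). If the adversary is adaptive, the regret can be $\Omega(T^{2/3})$ even with a fixed graph of independence number one (Theorem~\ref{thm:adaptive}).

The algorithm does not try to learn the graph. It runs a bandit algorithm on a few randomly sampled experts, and uses their reports to certify that its regret against each of the other experts is small. Since all reports are lower bounds, it can safely take the most favorable certificate on offer. A random sample handles most of the experts, and the rest are passed to new samples with increasing weights. The main work is to show that an expert can be passed on only polylogarithmically many times before the learner gains enough on it to pay for all of these passes.

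\subsection{Related Work}
The regret bound $\tO(\sqrt{\alpha T})$ for feedback graphs is due to \citet{MS11}, \citet{Kocak14} and \citet{Alon17}, and \citet{KC23} determined the rate for short horizons. All of these algorithms use the graph. The work closest to ours, besides that of \citet{GG20}, is that of \citet{CHK16}. Their learner sees only the out-neighbors of its action and their true losses. They obtain regret $\tO(\sqrt{\alpha T})$ for i.i.d.\ losses. For adversarial losses, and graphs that change on every round, they prove a lower bound of $\Omega(\sqrt{NT})$ even when all independence numbers are bounded. That lower bound applies to our model as well, which is why we define $G_r$ by total slacks and not round by round. Our result shows that a persistent graph suffices for adversarial losses, even if the out-neighbors are not identified.

Other works weaken side observations in different ways. \citet{Kocak16} consider zero-mean noise described by a weighted graph, \citet{Esposito22} consider edges that appear at random, and \citet{CLM26} analyze a UCB-type algorithm on a feedback graph with $\epsilon$-misspecified rewards. In our model the errors are adversarial, and are bounded only on an unknown set of pairs.

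Playing from a small sampled pool is a central idea in memory-bounded expert algorithms \citep{PZ23,PR23}, and a recent preprint obtains regret $\tO(\sqrt T)$ using polylogarithmically many distinct experts \citep{Few26}. In these works the learner can read the true loss of an expert that it does not play.

We use several known tools. Our loss estimate combines that of Exp3.LB with implicit exploration \citep{Kocak14,Neu15}, and we add a bonus in the manner of Exp3.P \citep{ACFS02}. The weight update borrows from specialists \citep{FSSW97} and Fixed Share \citep{HW98}, and the dyadic lifetimes are similar to those of \citet{HS09}. Doubling the weights of the elements that a random sample misses goes back to \citet{Clarkson95}, and Lemma~\ref{lem:sampling} is a form of the sampling lemma of \citet{GW01}. The new steps are Lemmas~\ref{lem:panel} and~\ref{lem:counters}, together with the reset rule that connects them.

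\subsection{Outline}
Section~\ref{sec:notation} fixes notation. Section~\ref{sec:main} presents the algorithm and proves the main theorem. Section~\ref{sec:special} applies it to particular kinds of feedback, and Section~\ref{sec:variants} extends it to noisy reports. The lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:conclusion} lists what remains open. Two auxiliary facts are proved in the appendix.

\section{Miscellaneous Notation}\label{sec:notation}
We write $[N]=\{1,\ldots,N\}$. Logarithms are natural unless marked otherwise, and $\tO$ hides a fixed power of $\log(NT/\delta)$, where $\delta\in(0,1)$. All graphs are directed and contain all self-loops. A set of vertices is \textit{independent} if no edge joins two distinct members of it. A set $P$ \textit{dominates} $j$ if $i\to j$ for some $i\in P$.

\textit{Time} $t$ is the end of round $t$, and $(a,b]$ is the interval of rounds $\{a+1,\ldots,b\}$. There are at most $T^2$ non-empty intervals. For an interval $J$, let
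$$L_J(j)=\sum_{t\in J}l_{j,t}\;,\qquad A_J=\sum_{t\in J}l_{I_t,t}\;,\qquad R_J(j)=A_J-L_J(j)\;.$$

Let $h=\lceil\log_2T\rceil+1$. For $0\leq a<T$, the \textit{rank} $\rk(a)$ is the largest $u\leq h-1$ such that $2^u$ divides $a$. We put $e(a)=\min\{T,a+2^{\rk(a)}\}$ and $J_a=(a,e(a)]$, so that $J_0=(0,T]$. We use two properties of these intervals.
\begin{enumerate}
\item[(D1)] Each round belongs to at most $h$ of the intervals $J_a$. Indeed, $a<b<e(a)$ implies $\rk(b)<\rk(a)$, so the starting points of these intervals have distinct ranks.
\item[(D2)] If $e(a)<T$, then $\rk(e(a))>\rk(a)$. Indeed, $a$ is then an odd multiple of $2^{\rk(a)}$, and $\rk(a)\leq h-2$.
\end{enumerate}

\section{Best Experts with Action-Dependent Lower Bounds}\label{sec:main}
We first describe an algorithm, Panel.LB, with an integer parameter $k\geq\sigma^{-2}$. It may halt early, which signals that $k$ is too small. It uses the constants
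$$\Gamma=\left\lceil\log\frac{4N^2T^4}{\delta}\right\rceil,\qquad M=h^2\lceil\log_2(4NT)\rceil\;,\qquad \kappa=48M\;,$$
and the following quantities, which depend on $k$:
$$m=\sigma^2hk\;,\qquad \eta=\sqrt{\frac{\Gamma}{\kappa mT}}\;,\qquad \rho=\frac{6\Gamma}{\eta}=6\kappa\eta mT\;,\qquad D=8M\rho\;.$$
Note that $m\geq 1$ and $\rho\geq 1$. The reader may think of $\rho$ as the regret of a bandit algorithm with $hk$ actions. The regret of Panel.LB will be at most $D$.

At each time $a$ there is a set $V_a$ of experts that need a new certificate, which we call a \textit{docket}. The algorithm samples from it a set $P_a$ of at most $k$ experts, called \textit{panel} $a$, whose members may be played throughout $J_a$. We say that the experts in $V_a$ are \textit{assigned} to panel $a$. The \textit{current panel} of an expert is the last one to which it was assigned.

If $I_t$ is drawn from $\bp_t$, we estimate the reports and define a bonus by
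\begin{equation}\label{eq:estimates}
x_t(i,j)=\frac{\mu_t(i,j)-\lb_{j,t}}{p_{i,t}+\eta\sigma}\cdot\Ind{I_t=i}\;,\quad z_t(i,j)=\lb_{j,t}+x_t(i,j)\;,\quad \beta_t(i)=\frac{\eta\sigma^2}{p_{i,t}+\eta\sigma}\;.
\end{equation}
Let $Z_J(i,j)$ and $B_J(i)$ be the sums of $z_t(i,j)$ and $\beta_t(i)$ over $t\in J$. For $j\in V_a$ and $t\in J_a$, the \textit{certificate} of panel $a$ for $j$ is the observable quantity
$$C_{a,t}(j)=A_{(a,t]}-\max_{i\in P_a}Z_{(a,t]}(i,j)\;.$$
It is maintained until time $e(a)$, even if $j$ is assigned to another panel in the meantime.

An expert is reassigned when its current panel expires or its certificate becomes large, and a counter $n_j$ records these reassignments. The counter is reset when one of the expert's panels ends with a very negative certificate. The resets divide the history of each expert into periods that we call \textit{lives}.

\begin{algorithm}[ht]
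\SetAlgoLined
\textbf{Parameters:} An integer $k\geq\sigma^{-2}$.\\
Let $V_0=[N]$. Every expert $j$ starts its first life, with $n_j=0$ and $v_{j,1}=1$.\\
For each round $t=1,\dots,T$
\begin{enumerate}
\item Give each $j\in V_{t-1}$ the weight $w_{t-1}(j)=2^{\lfloor n_j/h^2\rfloor}$. Make $k$ independent draws from $V_{t-1}$ in proportion to these weights, and let $P_{t-1}$ be the set drawn (empty if $V_{t-1}$ is empty).
\item Let $\pool_t=\bigcup_{a:\,t\in J_a}P_a$. Draw $I_t$ from $p_{i,t}\propto v_{i,t}\Ind{i\in\pool_t}$, and compute \eqref{eq:estimates}.
\item Let $y_{i,t}=z_t(i,i)-\kappa\beta_t(i)$ and $\Phi_t=\sum_ip_{i,t}e^{-\eta y_{i,t}}$. Set $v_{i,t+1}=1+v_{i,t}e^{-\eta y_{i,t}}/\Phi_t$ for $i\in\pool_t$, and $v_{i,t+1}=v_{i,t}$ for other $i$.
\item If $t<T$, let $V_t=\emptyset$, and for each expert $j$, with current panel $a$:
\begin{enumerate}
\item If $j$ was assigned in its present life to a panel $b$ with $e(b)=t$ and $C_{b,t}(j)\leq -D$, start a new life for $j$, set $n_j=0$, and add $j$ to $V_t$.
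\item Otherwise, if $e(a)=t$ or $C_{a,t}(j)>6\rho$, increase $n_j$ by one and add $j$ to $V_t$.
\end{enumerate}
\item If $n_j=M$ for some $j$, halt.
\end{enumerate}
\caption{Panel.LB}\label{alg:panel}
\end{algorithm}

Only row $I_t$ of $x_t$ is non-zero, and its entries are non-negative. The maxima in the certificates can therefore be updated incrementally, and a round takes $O(N\log T+k)$ operations.

In the three lemmas below we ignore step 5 and let the algorithm run for all $T$ rounds. The actual run is a prefix of this one. The first lemma is a bandit analysis of a familiar kind. Its third part says that if the estimates of an expert's reports are unreliable, then the learner is far ahead of that expert.

\begin{lemma}\label{lem:bandit}
Suppose that $\eta\kappa\leq 1$. With probability at least $1-\delta/(2T)$, the following hold for every interval $J$ and all experts $i,j$:
\begin{enumerate}
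\item[(i)] $Z_J(i,j)\leq\sum_{t\in J}\mu_t(i,j)+\rho/6$.
\item[(ii)] $Z_J(i,j)\geq\sum_{t\in J}\mu_t(i,j)-2B_J(i)-\rho/6$.
\item[(iii)] If $i\in\pool_t$ for every $t\in J$, then $R_J(i)\leq\rho-\kappa B_J(i)\leq\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\E_t$ denote expectation given everything that precedes the draw of $I_t$. Fix $i,j,t$, and abbreviate $p=p_{i,t}$, $x=x_t(i,j)$, $\beta=\beta_t(i)$ and $u=\mu_t(i,j)-\lb_{j,t}\in[0,\sigma]$. We have
\begin{equation}\label{eq:moments}
\frac{pu}{p+\eta\sigma}\geq u-\beta\qquad\text{and}\qquad\frac{\eta pu^2}{(p+\eta\sigma)^2}\leq\beta\;.
\end{equation}
If $p>0$, the inequality $e^s-1\leq s/(1-s)$ for $0\leq s<1$ gives
$$\E_te^{\eta x}\leq 1+p\cdot\frac{\eta u}{p+\eta\sigma-\eta u}\leq e^{\eta u}\;,$$
and $\E_te^{\eta x}\leq e^{\eta u}$ is trivial if $p=0$. The inequality $e^{-s}\leq 1-s+s^2/2$ for $s\geq 0$, together with \eqref{eq:moments}, gives $\E_te^{-\eta x}\leq e^{-\eta u+2\eta\beta}$. Since $\Gamma/\eta=\rho/6$, Lemma~\ref{lem:supermartingale} shows that each instance of (i) or (ii) fails with probability at most $e^{-\Gamma}$.

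Next, let $\xi_t=\lb_{I_t,t}-\bp_t\cdot\blb_t$. Hoeffding's lemma gives $\E_te^{\eta\xi_t}\leq e^{\eta^2/8}$. By (D1) we have $|\pool_t|\leq hk$, and so $\sum_ip_{i,t}\beta_t(i)\leq\eta m$. As $\beta_t(i)\leq 1$ and $e^s\leq 1+2s$ on $[0,1]$, it follows that $\E_te^{\beta_t(I_t)}\leq e^{2\eta m}$. Hence each of the inequalities
\begin{equation}\label{eq:deviations}
\sum_{t\in J}\xi_t\leq\frac{\Gamma}{\eta}+\frac{\eta T}{8}\;,\qquad\sum_{t=1}^T\beta_t(I_t)\leq\Gamma+2\eta mT
\end{equation}
also fails with probability at most $e^{-\Gamma}$. There are at most $2N^2T^2+T^2+1\leq 2N^2T^3$ inequalities in all, so they hold together with probability at least $1-\delta/(2T)$. We deduce (iii) on this event.

Step 3 increases $\sum_iv_{i,t}$ by $|\pool_t|\leq N$. Thus every $v_{i,t}$ lies between $1$ and $N(T+1)\leq e^\Gamma$. If $i\in\pool_t$ throughout $J$, then multiplying the inequalities $v_{i,t+1}\geq v_{i,t}e^{-\eta y_{i,t}}/\Phi_t$ gives
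\begin{equation}\label{eq:potential}
-\frac1\eta\sum_{t\in J}\log\Phi_t-Z_J(i,i)+\kappa B_J(i)\leq\frac{\Gamma}{\eta}\;.
\end{equation}
Since $z_t(i,i)\geq 0$, $z_t(i,i)^2/2\leq 1+x_t(i,i)^2$ and $\eta\kappa\beta_t(i)\leq 1$, we have
$$e^{-\eta y_{i,t}}\leq e^{-\eta z_t(i,i)}+2\eta\kappa\beta_t(i)\leq 1-\eta z_t(i,i)+\eta^2\bigl(1+x_t(i,i)^2\bigr)+2\eta\kappa\beta_t(i)\;.$$
Applying \eqref{eq:moments} with $i=j=I_t$ yields
$$\sum_ip_{i,t}z_t(i,i)\geq l_{I_t,t}-\xi_t-\beta_t(I_t)\;,\qquad\eta\sum_ip_{i,t}x_t(i,i)^2\leq\beta_t(I_t)\;.$$
Using $\log\Phi_t\leq\Phi_t-1$, we obtain
$$-\frac1\eta\log\Phi_t\geq l_{I_t,t}-\xi_t-2\beta_t(I_t)-\eta-2\kappa\eta m\;.$$
We substitute this in \eqref{eq:potential}, and use \eqref{eq:deviations} and part (i) with $j=i$, to get
$$R_J(i)+\kappa B_J(i)\leq\frac{3\Gamma}{\eta}+2\kappa\eta mT+\frac98\eta T+4\eta mT+2\Gamma\;.$$
The first two terms add up to $5\rho/6$. Each of $\eta T$, $\eta mT$ and $\Gamma$ is at most $\rho/(6\kappa)$, and $\kappa\geq 8$, so the other terms add up to at most $\rho/6$.
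\end{proof}

We record two consequences for $j\in V_a$ and $t\in J_a$. Part (i) and $\mu_t(i,j)\leq l_{j,t}$ show that certificates are valid regardless of the quality of the reports:
\begin{equation}\label{eq:sound}
R_{(a,t]}(j)\leq C_{a,t}(j)+\rho\;.
\end{equation}
Conversely, suppose that $i\in P_a$ and that $i\to j$ in $G_\rho$. Slacks are non-negative, so the slack of this pair on $(a,t]$ is at most $\rho$. Also, $B_{(a,t]}(i)\leq B_{J_a}(i)$. Parts (ii) and (iii) therefore give
\begin{equation}\label{eq:complete}
C_{a,t}(j)\leq R_{(a,t]}(j)+2\rho+\frac2\kappa\bigl(\rho-R_{J_a}(i)\bigr)\;.
\end{equation}

The last term of \eqref{eq:complete} reflects a real difficulty. An accurate reporter with large losses is seldom played, so it is of little use. For this reason we do not claim that a panel keeps most certificates small at all times. We prove instead that for most experts, either the certificate stays small or it ends up very negative. Say that panel $a$ \textit{fails} on $j\in V_a$ if
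$$\max_{t\in J_a}C_{a,t}(j)>6\rho\qquad\text{and}\qquad C_{a,e(a)}(j)>-D\;.$$
Let $F_a\subseteq V_a$ be the set of experts on which it fails, and define
$$K(\alpha)=32h^2\Gamma\,(h\alpha+20M)\;.$$

\begin{lemma}\label{lem:panel}
Suppose that $\eta\kappa\leq 1$ and $k\geq K(\alpha_\rho)$. With probability at least $1-\delta/T$, the conclusions of Lemma~\ref{lem:bandit} hold and
\begin{equation}\label{eq:few failures}
\sum_{j\in F_a}w_a(j)\leq\frac{1}{4h^2}\sum_{j\in V_a}w_a(j)\qquad\text{for every }0\leq a<T\;.
\end{equation}
\end{lemma}
\begin{proof}
Fix $a$ with $V_a\neq\emptyset$, write $J=J_a$, and let $\nu$ be the distribution on $V_a$ proportional to $w_a$. The learner's loss on $J$ depends on $P_a$. To handle this dependence, we define two families of graphs that depend only on the adversary's choices.

For $c\in\{0,\ldots,T\}$, put expert $j$ in class $0$ if $L_J(j)-c\leq 2D$, and in class $u\geq 1$ if $2^uD<L_J(j)-c\leq 2^{u+1}D$. Since $L_J(j)\leq T$, at most $h$ classes are non-empty. Let $H_c$ consist of the edges of $G_\rho$ that lie within a class. Its independence number is at most $h\alpha_\rho$.

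For an expert $i_0$ and a non-empty interval $Q\subseteq J$, let
$$\psi_{i_0,Q}(j)=\max_{t\in Q}\bigl\{L_{(a,t]}(i_0)-L_{(a,t]}(j)\bigr\}\;,$$
and let $H_{i_0,Q}$ have an edge $i\to j$ whenever $\psi_{i_0,Q}(i)\geq\psi_{i_0,Q}(j)$. Its independence number is one.

We apply Lemma~\ref{lem:sampling} to each of these graphs, conditionally on the history before $P_a$ is drawn. Since $k\geq K(\alpha_\rho)$, each of the following statements fails with probability at most $e^{-\Gamma}$:
\begin{enumerate}
\item[(S1)] The experts not dominated by $P_a$ in $H_c$ have $\nu$-mass at most $1/(8h^2)$.
\item[(S2)] The experts not dominated by $P_a$ in $H_{i_0,Q}$ have $\nu$-mass at most $1/(160Mh^2)$.
\end{enumerate}
Over all $a,c,i_0,Q$ there are at most $T(T+1+NT^2)\leq 2N^2T^3$ statements. Thus, with probability at least $1-\delta/T$, all of them hold along with the conclusions of Lemma~\ref{lem:bandit}. The rest of the argument is deterministic.

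Take $c=\lceil A_J\rceil$ and write $g_j=L_J(j)-c$, so that $g_j\leq -R_J(j)\leq g_j+1$. Let $j\in V_a$ be dominated in $H_c$ by some $i\in P_a$. If their class is not $0$, then $g_j>2D$ and $g_i\leq 2g_j$, and so $\rho-R_J(i)\leq 3g_j$. By \eqref{eq:complete},
$$C_{a,e(a)}(j)\leq -g_j+2\rho+\frac{6g_j}{\kappa}\leq-\frac{g_j}{2}<-D\;,$$
and $j\notin F_a$. If their class is $0$, then $\rho-R_J(i)\leq 2D+2\rho\leq 3D$. Since $6D/\kappa=\rho$, inequality \eqref{eq:complete} gives $C_{a,t}(j)\leq R_{(a,t]}(j)+3\rho$ for all $t\in J$. In this case $j$ can belong to $F_a$ only if it belongs to
$$Y=\bigl\{j: R_{(a,t]}(j)>3\rho\text{ for some }t\in J\bigr\}\;.$$
In view of (S1), it remains to show that $\nu(Y)\leq 1/(8h^2)$ whenever $P_a$ has a member $i_0$ of class $0$.

We use $i_0$ to approximate the entire path of the learner's loss. Let $\phi(t)=-R_{(a,t]}(i_0)$, with $\phi(a)=0$, and let $\bar\phi(t)=\max_{a\leq s\leq t}\phi(s)$. By part (iii) of Lemma~\ref{lem:bandit}, $\phi(s)-\phi(t)=R_{(s,t]}(i_0)\leq\rho$ for $a\leq s\leq t\leq e(a)$. Consequently,
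$$\bar\phi(t)-\rho\leq\phi(t)\leq\bar\phi(t)\;,\qquad 0\leq\bar\phi(t)\leq\phi(e(a))+\rho\leq(16M+2)\rho\;.$$
As $\bar\phi$ is non-decreasing, the non-empty sets $Q_n=\{t\in J:\lfloor\bar\phi(t)/\rho\rfloor=n\}$ partition $J$ into at most $20M$ intervals. On $Q_n$ we have $(n-1)\rho\leq\phi(t)<(n+1)\rho$. Observe that
$$\psi_{i_0,Q_n}(j)=\max_{t\in Q_n}\bigl\{R_{(a,t]}(j)+\phi(t)\bigr\}\;.$$
For every member of $P_a$ this is less than $(n+2)\rho$, again by part (iii). For an expert $j$ with $R_{(a,t]}(j)>3\rho$ at some $t\in Q_n$, it is greater than $(n+2)\rho$. Hence every $j\in Y$ is undominated in one of the graphs $H_{i_0,Q_n}$. By (S2), $\nu(Y)\leq 20M/(160Mh^2)=1/(8h^2)$.
\end{proof}

The next lemma turns a statement about most experts into one about all experts. Whether a panel fails is known only when it expires, and the expert may have been reassigned many times by then. The dyadic structure limits the number of such unresolved cases.

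\begin{lemma}\label{lem:counters}
If \eqref{eq:few failures} holds, then no counter ever reaches $M$.
\end{lemma}
\begin{proof}
Let $a_0<a_1<\dots<a_{h^2}=b$ be consecutive times at which $j$ is assigned to a panel within one life. We claim that one of the panels $a_0,\ldots,a_{h^2-1}$ fails on $j$.

Call an index $u<h^2$ \textit{early} if $a_{u+1}<e(a_u)$. For an early index, step 4(b) shows that $C_{a_u,a_{u+1}}(j)>6\rho$. Suppose that some early index has $e(a_u)\leq b$. The life did not end at time $e(a_u)$, so $C_{a_u,e(a_u)}(j)>-D$, and panel $a_u$ fails on $j$, as claimed. Otherwise, round $b+1$ belongs to $J_{a_u}$ for every early $u$. It also belongs to $J_b$, so by (D1) there are at most $h-1$ early indices. They split the other indices into at most $h$ consecutive runs. Within a run we have $a_{u+1}=e(a_u)$, so by (D2) a run has at most $h-1$ indices. This accounts for at most $(h-1)+h(h-1)<h^2$ indices, a contradiction. The claim follows.

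Now consider a life whose last counter value is $n$, and let $f=\lfloor n/h^2\rfloor$. For each $g\leq f$, it contains at most $h^2$ assignments of weight $2^g$. The total weight of its assignments is thus at most $h^22^{f+1}$. By the claim, for each $g<f$ it contains a failed assignment of weight $2^g$. The total weight of its failed assignments is thus at least $2^f-1$. Summing \eqref{eq:few failures} over $a$, and grouping the terms by the lives of all the experts, we get
$$\sum_{\text{lives}}(2^f-1)\leq\frac{1}{4h^2}\sum_{\text{lives}}h^22^{f+1}=\frac12\sum_{\text{lives}}2^f\;.$$
There are at most $NT$ lives, and therefore $\sum_{\text{lives}}2^f\leq 2NT$. Every life thus has $n<h^2(f+1)\leq h^2\log_2(4NT)\leq M$.
\end{proof}

We can now state the guarantee for a fixed $k$.

\begin{theorem}\label{thm:fixed k}
With probability at least $1-\delta/T$, Panel.LB satisfies both of the following:
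\begin{enumerate}
\item[(i)] $R_{(0,t]}(j)\leq D$ for every expert $j$ and every round $t$ that the algorithm plays.
\item[(ii)] If $k\geq K(\alpha_\rho)$, the algorithm does not halt early.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\eta\kappa>1$, then $\rho>T$. Certificates are at most $T$, so all experts stay with panel $0$, and both claims are immediate. Assume then that $\eta\kappa\leq 1$. We work on the event of Lemma~\ref{lem:panel} if $k\geq K(\alpha_\rho)$, and on that of Lemma~\ref{lem:bandit} otherwise. Part (ii) follows from Lemma~\ref{lem:counters}.

For part (i), fix $j$, and cut $(0,t]$ into segments at the times at which $j$ is assigned. We claim that each segment $(a,b]$ has $R_{(a,b]}(j)\leq 8\rho$. This is clear if $b=a+1$. Otherwise, $j$ was not reassigned at time $b-1$, so $C_{a,b-1}(j)\leq 6\rho$, and \eqref{eq:sound} gives $R_{(a,b]}(j)\leq 7\rho+1\leq 8\rho$.

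The algorithm did not halt before round $t$, so each life contains at most $M$ of these segments. Consider a life that starts at time $a_0$ and is ended, before time $t$, by panel $b$ in step 4(a). At most $M-1$ of its segments precede time $b$. Using \eqref{eq:sound} on $J_b$, the regret over this life is
$$R_{(a_0,b]}(j)+R_{J_b}(j)\leq 8(M-1)\rho+(\rho-D)<0\;.$$
The life that contains round $t$ contributes at most $8M\rho=D$. Adding up the lives proves (i).
\end{proof}

\subsection{Unknown Slacks}
Part (i) of Theorem~\ref{thm:fixed k} makes no assumption on $S$. We may therefore search for a suitable $k$ by a doubling trick. We start with $k_0=\lceil\sigma^{-2}\rceil$, and whenever Panel.LB halts, we multiply $k$ by four and restart it with a fresh clock and the same value of $T$.

\begin{theorem}[main theorem]\label{thm:main}
For every oblivious adversary satisfying \eqref{eq:model}, with probability at least $1-\delta$, the regret of Panel.LB with restarts satisfies
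$$R_T=O\left(\min_{r\geq 0}\left\{\Gamma^3r+\Gamma^{17/2}\sqrt{(1+\sigma^2\alpha_r)T}\right\}\right)=\tO\bigl(\Psi(S)\bigr)\;.$$
\end{theorem}
\begin{proof}
Given the past, each run faces a fixed suffix of the input, which we pad to length $T$ with rounds in which all values are zero. The total slacks of the padded input are at most those of the original one, and hence so are the numbers $\alpha_r$. There are at most $T$ runs, so with probability at least $1-\delta$ the conclusions of Theorem~\ref{thm:fixed k} hold for all of them.

Write $\rho(k)=6\sqrt{\kappa h\Gamma\sigma^2kT}$, and let $k$ be the parameter of the last run. The value of $\rho$ doubles at each restart, so part (i) gives $R_T\leq 16M\rho(k)$. Fix $r\geq 0$. If $k\neq k_0$, then the run with parameter $k/4$ halted. By part (ii), and since $\alpha_r$ is non-increasing in $r$, either $\rho(k/4)<r$ or $k/4<K(\alpha_r)$. Therefore,
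$$R_T\leq 32M\max\bigl\{\rho(k_0),\ r,\ \rho(K(\alpha_r))\bigr\}\;.$$
It remains to note that $\sigma^2k_0\leq 2$, $M=O(\Gamma^3)$, $K(\alpha_r)=O(\Gamma^6\alpha_r)$, and $\rho(k)=O(\Gamma^{5/2}\sqrt{\sigma^2kT})$.
\end{proof}

Taking $\delta=1/T$ gives a bound of the same form on the expected regret.

\section{Special Feedback Settings}\label{sec:special}
The corollaries below concern one and the same algorithm, and each holds with probability at least $1-\delta$. The first follows from Theorem~\ref{thm:main} with $r=c$.

\begin{corollary}[unmarked feedback graph]\label{cor:graph}
Let $G$ be a directed graph with independence number $\alpha$. Suppose that the reports along each edge of $G$ have total slack at most $c$, and that all other reports are arbitrary lower bounds. Then $R_T=\tO(\sqrt{\alpha T}+c)$, without knowledge of $G$, $\alpha$ or $c$.
\end{corollary}

The allowance $c$ applies to each edge separately, and is not summed over the edges. For $c=0$ the bound matches, up to logarithmic factors, the lower bound $\Omega(\sqrt{\alpha T})$ that holds at long horizons when $G$ is known \citep{MS11,Alon17}. The model of \citet{CHK16} with a fixed graph is a special case, obtained by reporting zero for each unobserved loss.

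When public bounds are available, their benefit and that of the graph multiply.

\begin{corollary}[public bounds and a graph]\label{cor:public}
If the public bounds have slack at most $\sigma$, and the reports are exact along an unknown graph with independence number $\alpha$, then $R_T=\tO(\sqrt T+\sigma\sqrt{\alpha T})$.
\end{corollary}

Setting $\mu_t(i,j)=\lb_{j,t}$ for $i\neq j$ gives the model of \citet{GG20} with bounded losses. The corollary then reads $\tO(\sqrt T+\sigma\sqrt{NT})$, which is the worst case of their bound when the slacks are at most $\sigma$.

Finally, the reports need not be exact anywhere. It is enough that they be accurate between similar experts, for some notion of similarity that the learner does not know.

\begin{corollary}[unknown geometry]\label{cor:metric}
Suppose that $S(i,j)\leq T\theta(i,j)$ for some metric $\theta$ on the experts. Suppose also that for all $\epsilon\in(0,1]$, every set with pairwise distances greater than $\epsilon$ has $O(\epsilon^{-d})$ elements. Then $R_T=\tO(T^{(d+1)/(d+2)})$, without knowledge of $\theta$ or $d$.
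\end{corollary}
\begin{proof}
We have $\alpha_{\epsilon T}=O(\epsilon^{-d})$. Take $r=\epsilon T$ with $\epsilon=T^{-1/(d+2)}$.
\end{proof}

\section{Model Variants}\label{sec:variants}
A statistical estimate is often a lower bound only in expectation. Suppose that in place of $\mu_t(i,j)$ the learner sees a random value $\widehat\mu_t(i,j)\in[\lb_{j,t},\lb_{j,t}+\sigma]$ with mean $\mu_t(i,j)$, where $\widehat\mu_t(i,i)=l_{i,t}$. The matrices $\widehat\mu_t$ are independent of one another and of the learner's randomization. An individual report may now overstate a loss, and no report about another expert need ever be exact.

\begin{corollary}[noisy reports]\label{cor:noisy}
With noisy reports, the bound of Theorem~\ref{thm:main} holds with probability at least $1-2\delta$, where $S$ is computed from the means $\mu_t$.
\end{corollary}
\begin{proof}
By Hoeffding's inequality, with probability at least $1-2N^2T^2e^{-\Gamma}\geq 1-\delta$, we have
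$$\Bigl|\sum_{t\in J}\bigl(\widehat\mu_t(i,j)-\mu_t(i,j)\bigr)\Bigr|\leq\sqrt{T\Gamma}\qquad\text{for all }i,j,J\;.$$
The right-hand side is at most $\rho/6$ in every run. Condition on matrices $\widehat\mu_t$ with this property. The proof of Lemma~\ref{lem:bandit} uses only that the reports lie in $[\lb_{j,t},\lb_{j,t}+\sigma]$ and are exact on the diagonal, so the lemma holds for $\widehat\mu_t$. It therefore holds for $\mu_t$ with $\rho/3$ in place of $\rho/6$ in parts (i) and (ii). This is enough for \eqref{eq:sound} and \eqref{eq:complete}, which are the only later uses of these two parts.
\end{proof}

Two other variants suggest themselves: reports that are upper bounds, and adaptive adversaries. For public bounds, \citet{GG20} reduce upper bounds to lower bounds by subtracting a known bound on the slack. Here that shift would destroy the accuracy of the good reports. The next section shows that Theorem~\ref{thm:main} has no analogue in either variant.

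\section{Lower Bounds}\label{sec:lower}
We begin by hiding one good expert in a set whose members understate one another's losses. The construction uses clipped Gaussian losses, as in \citet{GL16}.

\begin{lemma}\label{lem:hidden}
Let $U\subseteq[N]$ have size $n\geq 2$, and let $0<\Delta\leq\min\{1/4,\sqrt{n/(8T)}\}$. For every learner there is an input with $S(i,j)\leq\sigma\Delta T$ for distinct $i,j\in U$, and $S(i,j)=0$ for all other pairs, on which
$$\E R_T\geq\min\left\{\frac{\sigma\Delta T}{16},\ \frac{1}{32\Delta^2}\right\}\;.$$
If $U=[N]$, the second term in the minimum may be omitted.
\end{lemma}
\begin{proof}
It suffices to give a random input. Let $X_{j,t}$ be independent Gaussian variables with mean $1/2$ and variance $1$, and let $\clip$ be the projection onto $[0,1]$. For $o\in U\cup\{0\}$ we define a law $\Pr_o$ as follows. For $j\notin U$, let $l_{j,t}=\lb_{j,t}=1$. For $j\in U$, let $\lb_{j,t}=0$ and
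$$l_{j,t}=\sigma\clip\bigl(X_{j,t}+\Delta\Ind{j\neq o}\bigr)\;.$$
For distinct $i,j\in U$, let $\mu_t(i,j)=\sigma\clip(X_{j,t})$. All other reports are exact. Since $\clip$ is monotone and $1$-Lipschitz, condition \eqref{eq:model} and the slack constraints always hold.

Let $T_j$ be the number of plays of $j$, and let $T_{out}$ be the number of plays outside $U$. Under $\Pr_0$ all experts in $U$ have the same mean loss, which is at most $3/4$. Hence $\E_0R_T\geq\E_0T_{out}/4$, and we are done if $\E_0T_{out}\geq 1/(8\Delta^2)$. This case cannot occur when $U=[N]$.

Otherwise, choose $o\in U$ with $\E_0T_o\leq T/n$. The observation on a round has the same law under $\Pr_0$ and $\Pr_o$, unless the learner plays $o$ or plays outside $U$. In these cases one independent coordinate differs, and by data processing the Kullback--Leibler divergence is at most $\Delta^2/2$. By the chain rule, the divergence between the laws of the entire interaction is at most
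$$\frac{\Delta^2}{2}\,\E_0[T_o+T_{out}]\leq\frac1{16}+\frac1{16}=\frac18\;.$$
By Pinsker's inequality their total variation distance is at most $1/4$, so $\E_oT_o\leq T/n+T/4\leq 3T/4$. Under $\Pr_o$, the mean loss of any other expert exceeds that of $o$ by at least $\sigma\Delta\Pr(0\leq X_{o,t}\leq 3/4)\geq\sigma\Delta/4$. Therefore $\E_oR_T\geq\sigma\Delta T/16$.
\end{proof}

A \textit{budget} is a non-negative $N\times N$ matrix $W$ with zero diagonal. We define $\Psi(W)$ by \eqref{eq:psi}, with $W$ in place of $S$. If $S\leq W$ entrywise, then $\Psi(S)\leq\Psi(W)$, and Theorem~\ref{thm:main} gives regret $\tO(\Psi(W))$.

\begin{theorem}\label{thm:lower}
For every budget $W$, every $\sigma\in(0,1]$ and every learner, which may depend on $W$, there is an input with $S\leq W$ on which
$$\E R_T=\Omega\left(\min\left\{\Psi(W),\ \sqrt T+(\sigma T)^{2/3}\right\}\right)\;.$$
\end{theorem}
\begin{proof}
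Inputs with $\blb_t=\bl_t$ have $S=0$, so the full-information lower bound $\Omega(\sqrt T)$ applies \citep{CBL06}. Let $y=\min\{\Psi(W),(\sigma T)^{2/3}\}$. It remains to prove a lower bound of $\Omega(y)$ when $y>4\sqrt T$.

Let $r=y/2$, and let $U$ be a largest set such that $W(i,j)>r$ for all distinct $i,j\in U$. Write $n=|U|$. The definition of $\Psi(W)$ gives $\sqrt{(1+\sigma^2n)T}\geq y/2$. Thus $\sigma^2nT\geq y^2/4-T\geq y^2/8$, and in particular $n\geq 2$. Put $\Delta=y/(8\sigma T)$. Then $\Delta^2\leq n/(8T)$. Also, $\Delta\leq 1/8$, because $1<y\leq(\sigma T)^{2/3}$.

The input given by Lemma~\ref{lem:hidden} has $S\leq W$, since $\sigma\Delta T=y/8\leq r$. Its expected regret is at least
$$\min\left\{\frac{y}{128},\ \frac{2(\sigma T)^2}{y^2}\right\}=\frac{y}{128}\;,$$
where we used $(\sigma T)^2\geq y^3$.
\end{proof}

The second term in Theorem~\ref{thm:lower} cannot simply be dropped. For $\sigma=1$, a learner that knows of one expert whose reports are all exact can achieve regret $\tO(T^{2/3})$, whatever the independence number \citep{KC23}. In the worst case over graphs, however, Corollary~\ref{cor:public} is tight for all $2\leq\alpha\leq\min\{N,T\}$. To see this, apply Lemma~\ref{lem:hidden} to a game with $\alpha$ experts, all in $U$, and $\Delta=\frac14\sqrt{\alpha/T}$. Then duplicate experts until there are $N$, letting copies of the same expert report exactly on one another.

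\begin{remark}
The linear dependence on $r$ marks a difference between reports and public bounds. Let $N\leq T$, $\sigma=1$ and $\epsilon=\frac14\sqrt{N/T}$. By Lemma~\ref{lem:hidden}, reports that are accurate to within $\epsilon$ on every round still allow regret $\Omega(\sqrt{NT})$. Public bounds of the same accuracy give regret $\tO(\sqrt T+N)$.
\end{remark}

We next show that the direction of the bounds matters.

\begin{theorem}\label{thm:upper reports}
Let $\blb_t=\bzero$ and $\sigma=1$, and suppose that the requirement $\mu_t(i,j)\leq l_{j,t}$ is replaced by $l_{j,t}\leq\mu_t(i,j)\leq 1$. For every learner there is an input on which the reports about all but one expert are exact, and yet $\E R_T=\Omega(\min\{T,\sqrt{NT}\})$. The graph of exact reports in this input has independence number one.
\end{theorem}
\begin{proof}
Use the construction of Lemma~\ref{lem:hidden} with $U=[N]$ and $\Delta=\min\{1/4,\sqrt{N/(8T)}\}$, but let $\mu_t(i,j)=\clip(X_{j,t}+\Delta)$ for $i\neq j$. Under $\Pr_o$ these are upper bounds, and they are exact unless $j=o$. Any two experts are thus joined by an edge in at least one direction. The observations under $\Pr_0$ and $\Pr_o$ still differ in law only when $o$ is played, so the same calculation gives $\E_oR_T\geq\Delta T/16$.
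\end{proof}

Finally, an adaptive adversary can make it expensive to consult any reporter twice. The way in which the good expert is disguised below is adapted from \citet{CHK16}.

\begin{theorem}\label{thm:adaptive}
Let $N\geq 4T$, $\blb_t=\bzero$ and $\sigma=1$. For every learner there is an adaptive adversary that satisfies \eqref{eq:model}, whose reports are exact along a tournament fixed before the game, and for which $\E R_T=\Omega(T^{2/3})$.
\end{theorem}
\begin{proof}
Under $\Pr_0$, each pair of experts is oriented by a fair coin. The loss of an expert is a fresh fair bit if it has not been played on an earlier round, and is $1$ otherwise. The report $\mu_t(i,j)$ is $l_{j,t}$ if $i=j$ or $i\to j$, and is $0$ otherwise. Choose an expert $o$ whose probability of ever being played under $\Pr_0$ is at most $T/N\leq 1/4$.

For $0<\Delta\leq 1/8$, the law $\Pr_o$ differs in two ways. The losses of $o$ are always independent bits with mean $1/2-\Delta$, and each pair $\{i,o\}$ is oriented as $i\to o$ with probability $q=1/(2-4\Delta)$.

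Call a round a \textit{repeat} if the chosen expert has been played before, and let $n=\lceil T^{2/3}\rceil$. Consider the interaction up to the moment at which the learner first chooses $o$ or makes its $n$-th repeat, not including the feedback of that round. Condition on all the randomness that does not involve $o$, which has the same law under $\Pr_0$ and $\Pr_o$. The only observations that remain random are the reports about $o$.

On the first play of an expert $i$, this report equals $1$ with probability $1/4$ under both laws, since $q(1/2-\Delta)=1/4$. On the second play of $i$ we also reveal the orientation of $\{i,o\}$, which can only increase the divergence. If the first report was $1$, then $i\to o$ under both laws. If it was $0$, the probability of $i\to o$ is $1/3$ under $\Pr_0$, and $(4q-1)/3=1/3+O(\Delta)\leq 5/9$ under $\Pr_o$. Given the orientation, the report on a repeat is either $0$ under both laws, or a bit with mean $1/2$ or $1/2-\Delta$, respectively.

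By the chain rule, the divergence between the two laws of the stopped interaction is at most $c_0n\Delta^2$, for an absolute constant $c_0$. Take $\Delta=\min\{1/8,(8c_0n)^{-1/2}\}$. By Pinsker's inequality, with $\Pr_o$-probability at least $1/2$ the interaction is not stopped by a choice of $o$. In that case the learner either never plays $o$, or makes $n$ repeats of other experts.

The conditional expected regret against $o$ is zero on a round in which $o$ is played. It is at least $\Delta$ on any other round, and at least $1/2$ on a repeat of another expert. Hence $\E_oR_T\geq\frac12\min\{\Delta T,n/2\}=\Omega(T^{2/3})$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We combined lower-bounded loss feedback with graph-structured feedback, and showed that the rate $\tO(\sqrt{\alpha T})$ can be attained without knowing the graph or which observations are exact. The same algorithm adapts to inexact reports, and is optimal up to logarithmic factors for every slack budget in the range of Theorem~\ref{thm:lower}. The result rests on three assumptions: reports do not overstate losses, the adversary is oblivious, and the accurate pairs persist over time. Theorems~\ref{thm:upper reports} and~\ref{thm:adaptive}, and the lower bound of \citet{CHK16}, show that none of them can be dropped.

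Several questions remain. The power of the logarithm in Theorem~\ref{thm:main} is large, and we do not know how much of it is necessary. We have not determined the minimax regret of an individual budget above the level $\sqrt T+(\sigma T)^{2/3}$. Also, our bound depends on the public slacks through the known constant $\sigma$, and it would be interesting to replace this constant by second-order quantities like those of \citet{GG20}.

\appendix
\section*{Appendix A. Additional Claims}

\begin{lemma}\label{lem:supermartingale}
Let $X_1,\ldots,X_T$ be adapted to a filtration $(\mathcal{F}_t)$, with $\E[e^{X_t}\mid\mathcal{F}_{t-1}]\leq 1$ for every $t$. Then $\Pr(\sum_{t\in J}X_t>\Gamma)\leq e^{-\Gamma}$ for every fixed interval $J$.
\end{lemma}
\begin{proof}
Repeated conditioning gives $\E\exp(\sum_{t\in J}X_t)\leq 1$, and the claim follows from Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:sampling}
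Let $H$ be a graph with independence number at most $d$, and let $\nu$ be a distribution on its vertices. Let $d$, $q$ and $\Gamma$ be positive integers, and let $P$ consist of $k\geq 4dq\Gamma$ independent draws from $\nu$. With probability at least $1-e^{-\Gamma}$, the vertices not dominated by $P$ have $\nu$-mass at most $1/q$.
\end{lemma}
\begin{proof}
Let $n=2dq$, and consider $n+1$ independent draws. Call a draw \textit{free} if it is not dominated by the other draws. Because of the self-loops, the free draws are distinct vertices. They form an independent set, so there are at most $d$ of them. By symmetry, the last draw is free with probability at most $d/(n+1)<1/(2q)$. This probability is the expected mass left undominated by $n$ draws. By Markov's inequality, that mass exceeds $1/q$ with probability at most $1/2$.

The $k$ draws contain $2\Gamma$ disjoint groups of size $n$. If $P$ leaves a mass greater than $1/q$ undominated, then so does each group, and this has probability at most $2^{-2\Gamma}\leq e^{-\Gamma}$.
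\end{proof}

\end{document}
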